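\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{var}
\DeclareMathOperator{\Cov}{cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cP}{\mathcal P}

\title{Prediction-powered inference for generalized linear models\\ with more covariates than labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
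When the number of covariates is fixed, unlabelled data and external predictions improve inference on a generalized linear model (GLM) coefficient by a constant factor. We show that in high dimension unlabelled data change the rate of convergence, and we determine that rate. We allow any well-conditioned sub-Gaussian covariate law and a misspecified working model, and assume neither sparsity nor ellipticity. With $n$ labels, $p$ covariates and at least $n^2\log n$ unlabelled units, we construct an estimator with mean squared error of order $\min(1,1/n+p/n^2)$, and prove that this is minimax for logistic regression. Root-$n$ estimation is thus possible exactly when $p=O(n)$, and consistent estimation exactly when $p=o(n^2)$. The estimator yields valid Wald intervals and retains the fixed-dimensional prediction-powered variance whenever $p=o(n)$. It runs Newton's method on unbiased estimates whose covariance matrices may have large trace but have small Frobenius norm. Unlabelled data are indispensable: when $p$ is proportional to $n$, no labelled-only estimator converges at any polynomial rate, and the root-$n$ rate requires $n^{2-o(1)}$ unlabelled units.
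\end{abstract}

\section{Introduction}

Outcomes are often costly to measure, while covariates and machine-generated predictions are plentiful. Prediction-powered inference (PPI) combines the two sources without trusting the predictions \citep{ppi}. For a parameter of fixed dimension, the best possible gain is known and is governed by a conditional mean \citep{ji,xu}. Concerned with settings that have few labels and many covariates, \citet{lu} proposed to learn this conditional mean through a scalar index. Their target is the coefficient vector of a possibly misspecified generalized linear model (GLM). Their theory holds the dimension $p$ fixed, and they justify the index for elliptical covariates by the argument of \citet{liduan}. This leaves open the question behind their work: how many covariates can $n$ labels support, and does the answer depend on ellipticity?

Without sparsity, existing answers are of two kinds. Results for general covariates require $p$ to be of smaller order than $n$. Classical normal approximations need roughly $p^2\ll n$ \citep{heshao}, and the jackknife extends this to $p^{3/2}\ll n$ \citep{lin}. Higher-order corrections approach $p\approx n$ \citep{liu,kz}, but they expand around a consistent pilot estimate, and none exists beyond that point. Results of the second kind allow $p$ to be comparable to or larger than $n$, but rely on Gaussian covariates or on universality arguments that reduce to them \citep{kong,sur,chen}.

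We make three contributions. First, we construct an estimator of a GLM coefficient with mean squared error $O(1/n+p/n^2+p\log N/N)$, where $N$ is the number of unlabelled units. The bound holds for all well-conditioned sub-Gaussian covariates, under misspecification, and for all $n$ and $p$. Second, we give its limiting distribution and a consistent variance estimator. Third, we prove lower bounds for logistic regression. The first two terms of the risk are sharp, and once $p$ is at least of order $n$ the third is sharp up to a subpolynomial factor. In terms of rates, a large unlabelled sample therefore supplies everything that Gaussian covariates would.

The closest methodological precedents are \citet{kong} and \citet{lee}. They estimate explicit functionals of a linear regression vector from about $p^{1/2}$ labels by multiplying independent estimates, and \citet{lee} combine this with polynomial approximation to handle non-Gaussian covariates. Unbiased estimation of an approximating polynomial is a classical device \citep{lepski}. Our target is defined only implicitly, by $p$ nonlinear equations. The new step is to show that an entire equation-solving algorithm can be run on inconsistent inputs, with no loss in the rate.

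We write $\|\cdot\|$, $\|\cdot\|_{\op}$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\|U\|_r=(\E|U|^r)^{1/r}$ for a random variable $U$. The symbol $\preceq$ is the positive semidefinite order, and $\rightsquigarrow$ is convergence in distribution. Constants $C,C_1,c_0,\ldots$ depend only on the quantities $K$, $R$ and $A$ of Assumption~\ref{ass:reg}, and never on $n$, $N$ or $p$. The value of $C$ may vary between occurrences.

\section{Prediction-powered inference in growing dimension}

\subsection{Data and target parameter}

Let $Y$ be an outcome, $X\in\mathbb R^p$ a covariate vector that may include an intercept, and $f$ an external prediction. The working GLM has canonical link and cumulant function $A$. Its coefficient vector $\theta^*$ is defined by
\[
 \E[X\{Y-A'(X^\top\theta^*)\}]=0,
\]
whether or not the model is correct. The target is $\theta_c^*=c^\top\theta^*$ for a given unit vector $c$.

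\begin{assumption}\label{ass:sampling}
We observe $n\ge2$ copies of $(Y,f,X)$ and $N\ge2$ copies of $(f,X)$, all mutually independent.
\end{assumption}

Let $\mathbb E_n$ and $\mathbb E_N$ denote averages over the two samples. The prediction enters through a fixed function $g=g(f,X)$. One may take $g=f$, or $g=0$, or a recalibration such as that of \citet{lu} fitted on separate data. In the last case our statements are conditional on the fit.

Let $\cP$ be the set of laws on $\mathbb R^p$ under which, for all unit vectors $v$ and all $r\ge1$,
\begin{equation}\label{eq:class}
 \|v^\top X\|_r\le Kr^{1/2},\qquad \|v^\top X\|_2\ge 1/K .
\end{equation}

\begin{assumption}\label{ass:reg}
The following hold for known constants $K,R\ge1$.
\begin{enumerate}
\item[(i)] The law of $X$ belongs to $\cP$.
\item[(ii)] $\|\theta^*\|\le R$, $\|Y\|_8\le K$ and $\|g\|_8\le K$.
\item[(iii)] $A''>0$, and $A''(t)=\int e^{zt}\mu(dz)$ for a measure $\mu$ on $\{z\in\mathbb C:|\operatorname{Re}z|\le1\}$ with $\int e^{|z|}\mu(dz)<\infty$.
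\end{enumerate}
\end{assumption}

Condition (i) admits discrete, skewed, dependent and multimodal covariates. Condition (ii) keeps the linear predictor of order one and places no structure on $\E(Y\mid f,X)$. Condition (iii) holds for linear and Poisson regression, where $\mu$ is a point mass at $0$ or $1$. It also holds for logistic regression, where $A''(t)=\int_{\mathbb R}e^{\mathrm i\omega t}\,\omega/\{2\sinh(\pi\omega)\}\,d\omega$.

\subsection{The target as a function of a mean}

For $P\in\cP$, put
\[
 G_P(\theta)=\E_P\{XA'(X^\top\theta)\},\qquad
 J_P(\theta)=\E_P\{XX^\top A''(X^\top\theta)\}.
\]
We omit the subscript for the true law and write $J=J(\theta^*)$. Then
\[
 \theta_c^*=F(b),\qquad F=c^\top G^{-1},\qquad b=\E(XY).
\]
The function $F$ depends only on the covariate law. Labels are needed only for $b$, which is the mean of each of the vectors
\begin{equation}\label{eq:Z}
 Z_i=X_i(Y_i-g_i)+\mathbb E_N(Xg),\qquad i=1,\ldots,n .
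\end{equation}
Write $\xi_i=X_i(Y_i-g_i)-\E\{X(Y-g)\}$ and $\Gamma=\Cov(\xi_i)$. The gradient and Hessian of $F$ at $b$ are
\[
 u=J^{-1}c,\qquad
 M=-J^{-1}\E\{A'''(X^\top\theta^*)(u^\top X)XX^\top\}J^{-1}.
\]

The usual PPI estimator with predicted score $X\{g-A'(X^\top\theta)\}$ solves $\mathbb E_N\{XA'(X^\top\theta)\}=\mathbb E_nZ$. For fixed $p$ and $n/N\to0$, its asymptotic variance is $u^\top\Gamma u/n$, which is smallest at $g=\E(Y\mid f,X)$ \citep{ji}. With unlimited unlabelled data this estimator is $F(\mathbb E_nZ)$. The quadratic term of its Taylor expansion has mean $\tr(M\Gamma)/(2n)$, which can exceed the standard error as soon as $p\gg n^{1/2}$.

When $p\ge n$, the distance from $\mathbb E_nZ$ to $b$ does not even tend to zero. Smoothness of $F$ is then of no help: over a class of functionals with any fixed number of bounded derivatives, uniformly consistent estimation is impossible \citep{kz}. Standard Gaussian covariates escape this obstacle because $F$ then depends on $b$ through a few linear functions and one quadratic function \citep{kong,chen}. A general covariate law permits no such reduction.

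\section{Unbiased Newton iteration}\label{sec:method}

\subsection{A fitted covariate law and a polynomial link}

Put
\[
 \eps^2=\frac1n+\frac p{n^2},\qquad \Delta^2=\frac{p\log N}{N},\qquad
 \ell=\lceil\log(1/\eps)\rceil,\qquad \cB=\{\theta:\|\theta\|\le2R+3\}.
\]
If $\max(\eps,\Delta)$ exceeds a small constant $c_0$, we set the estimator to zero. The construction below concerns the remaining case.

We first fit a covariate law that satisfies \eqref{eq:class}, which the empirical law generally does not. Let $\mathcal V$ be a $1/N$-net of $\{(v,\theta):\|v\|\le1,\ \theta\in\cB\}$ with $|\mathcal V|\le(CN)^{2p}$. Divide the unlabelled sample into $\lceil8\log(N|\mathcal V|)\rceil$ blocks of equal size, discarding any remainder. Let $\wh a(v,\theta)$ be the median of the block means of $v^\top XA'(X^\top\theta)$. Choose $\wh P\in\cP$ to minimize
\begin{equation}\label{eq:mindist}
 \max_{(v,\theta)\in\mathcal V}|v^\top G_P(\theta)-\wh a(v,\theta)|
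\end{equation}
to within $\Delta$. The criterion depends on $P$ through finitely many numbers, so $\wh P$ can be chosen measurably from a countable subset of $\cP$.

Next, replace $A'$ by the polynomial $q$ of degree at most $k=C_1\ell^2$ given by
\begin{equation}\label{eq:q}
 q(0)=A'(0),\qquad
 q'(t)=\operatorname{Re}\int_{|z|\le9\ell}\ \sum_{i=0}^{k-1}\frac{(zt)^i}{i!}\,\mu(dz),
\end{equation}
where $C_1$ is a large even integer. Write
\[
 G_q(\theta)=\E_{\wh P}\{Xq(X^\top\theta)\},\qquad
 J_q(\theta)=\E_{\wh P}\{XX^\top q'(X^\top\theta)\}.
\]
For a polynomial $h$ of degree at most $k$, let $h[t_1,\ldots,t_k]$ be obtained by replacing each power $t^j$ with the average of all products of $j$ distinct arguments. Given vectors $\wh\theta_1,\ldots,\wh\theta_k$, define
\begin{equation}\label{eq:GJ}
 \wh G=\E_{\wh P}\{X\,q[X^\top\wh\theta_1,\ldots,X^\top\wh\theta_k]\},\qquad
 \wh J=\E_{\wh P}\{XX^\top q'[X^\top\wh\theta_1,\ldots,X^\top\wh\theta_k]\},
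\end{equation}
where the expectations are over $X$ only. The next result is the reason that the method works.

\begin{proposition}\label{prop:frob}
Fix $\wh P\in\cP$. Let $\wh\theta_1,\ldots,\wh\theta_k$ be independent, with common mean $\theta\in\cB$ and covariance $\Sigma$. Then $\E\wh G=G_q(\theta)$ and $\E\wh J=J_q(\theta)$. If $\|\Sigma\|_F\le1/(C\ell^2)$, then for every $p\times p$ matrix $W$,
\[
 \|\Cov(\wh G)\|_F\le C\ell^2\|\Sigma\|_F,\qquad
 \|\E\{(\wh J-\E\wh J)W(\wh J-\E\wh J)\}\|_F\le C\ell^4\|\Sigma\|_F\|W\|_F .
\]
\end{proposition}

The covariance $\Gamma/n$ of a labelled average has trace of order $p/n$, but Frobenius norm of order $p^{1/2}/n$. Proposition~\ref{prop:frob} involves only the latter. Hence an unbiased estimate can pass through the nonlinear maps of a GLM fit even when it lies far from its mean.

\subsection{Estimation and inference}

We define procedures $\wh\theta^{(0)},\ldots,\wh\theta^{(S)}$, each of which reads a list of input vectors and returns a vector. Set $\wh\theta^{(0)}=0$. To run $\wh\theta^{(s+1)}$, start from $\wh d=0$ and apply the update
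\begin{equation}\label{eq:update}
 \wh d\ \leftarrow\ \wh d+\eta\,(z-\wh G-\wh J\,\wh d)
\end{equation}
$L_s$ times. In every update, $z$ is a new input vector, and each of $\wh G$ and $\wh J$ is computed by \eqref{eq:GJ} from $k$ new runs of $\wh\theta^{(s)}$. Then return $\wh d$ plus one more new run of $\wh\theta^{(s)}$. No input is read twice.

The first $S_0$ stages are gradient steps, with $L_s=1$. The remaining $\lceil\log_2\ell\rceil+4$ stages have $L_s=C_2\ell$, so that \eqref{eq:update} nearly solves for the Newton direction. The constants $\eta$, $S_0$ and $C_2$ are specified in the proof of Lemma~\ref{lem:newton}. Because Newton's method needs so few stages, the total number $D$ of inputs is at most $\exp\{C\log^2(2\ell)\}$. This is smaller than any fixed positive power of $1/\eps$ as $\eps\to0$.

Let $T(z_1,\ldots,z_D)=c^\top\wh\theta^{(S)}$. For a set $I$ of at least $D$ labelled units, let $\wh\theta_c(I)$ be the average of $T(Z_{i_1},\ldots,Z_{i_D})$ over all ordered tuples of distinct indices in $I$. The proposed estimator is
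\[
 \wh\theta_c=\wh\theta_c(\{1,\ldots,n\}).
\]

The variance estimator has two ingredients, both computed with the same kernel $T$. Let $\wh V_1$ be $n$ times the sample variance of the $\ell$ values $\wh\theta_c(\{1,\ldots,n-\ell\}\cup\{i\})$, $i=n-\ell+1,\ldots,n$. Let $\wh V_2$ be $\ell^{-2}$ times the sample variance of $\wh\theta_c(I_1),\ldots,\wh\theta_c(I_\ell)$, where the $I_a$ are disjoint sets of size $\lfloor n/\ell\rfloor$. Like the jackknife \citep{efron}, $\wh V_1$ counts the second-order variance twice, and $\wh V_2$ estimates the excess. The resulting interval is
\begin{equation}\label{eq:ci}
 \wh\theta_c\pm z_{1-\alpha/2}\wh V^{1/2},\qquad \wh V=\max(\wh V_1-\wh V_2,0),
\end{equation}
with $z_{1-\alpha/2}$ the usual normal quantile.

\section{Theoretical properties}

\subsection{Risk, asymptotic normality and inference validity}

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{ass:sampling} and~\ref{ass:reg}, the following hold for all $n$, $N$ and $p$.

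(i) We have
\begin{equation}\label{eq:expansion}
 \wh\theta_c-\theta_c^*=\frac1n\sum_{i=1}^nu^\top\xi_i+\frac1{n(n-1)}\sum_{i<j}\xi_i^\top M\xi_j+r_n,
 \qquad \E\min(r_n^2,1)\le C(\eps^{5/2}+\Delta^2).
\end{equation}

(ii) After truncation to $[-R,R]$, the estimator has mean squared error at most
\[
 C\min\left(1,\ \frac1n+\frac p{n^2}+\frac{p\log N}N\right).
\]
\end{theorem}

The expansion is the one that a second-order Taylor approximation would suggest, without its diagonal terms. It holds although the labelled average may be arbitrarily far from $b$. The two leading terms have total variance
\[
 V_n=\frac{u^\top\Gamma u}{n}+\frac{\tr\{(M\Gamma)^2\}}{2n(n-1)} .
\]

\begin{corollary}\label{cor:clt}
Consider a sequence of problems satisfying Assumptions~\ref{ass:sampling} and~\ref{ass:reg} with fixed $K$, $R$ and $A$. Suppose that $p=o(n^2)$, that $n\min(n,p)=o(N/\log N)$, and that $\liminf V_n/\eps^2>0$. Then
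\[
 V_n^{-1/2}(\wh\theta_c-\theta_c^*)\rightsquigarrow\mathcal N(0,1),\qquad \wh V/V_n\to1\ \text{in probability},
\]
and the coverage of \eqref{eq:ci} tends to $1-\alpha$. If $p=o(n)$, then $nV_n=u^\top\Gamma u+o(1)$.
\end{corollary}

When $p=O(n)$, the condition on $V_n$ holds whenever $u^\top\Gamma u$ is bounded away from zero. The corollary then gives intervals of length $O_{\mathbb P}(n^{-1/2})$ at every ratio $p/n$. When $p=o(n)$, the dimension costs nothing to first order. If in addition $\|g-\E(Y\mid f,X)\|_4\to0$, the variance is the optimal PPI variance of \citet{ji}.

\begin{remark}
Good predictions are worth more in high dimension. If $\E\{(Y-g)^2\mid X\}\le\sigma^2$, then $\Gamma\preceq C\sigma^2I$ and $V_n\le C(\sigma^2/n+\sigma^4p/n^2)$. The residual variance enters the classical term linearly and the dimension term quadratically.
\end{remark}

\subsection{Optimality and the need for unlabelled data}

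Consider logistic regression with an intercept, $Y\in\{0,1\}$ and $p\ge2$, and let $c$ select the first slope. Let $\mathcal R(n,N,p)$ be the infimum, over all estimators based on both samples, of the largest mean squared error under Assumption~\ref{ass:reg}. Here we allow any $N\ge0$.

\begin{theorem}\label{thm:lower}
If $K$ and $R$ exceed an absolute constant, then
\[
 C\,\mathcal R(n,N,p)\ \ge\ \min\left(1,\frac1n+\frac p{n^2}\right)
 +\min\left(1,\frac p{n+N}\right)\exp\left[-C\left\{\left(1+\frac np\right)\log(n+N)\right\}^{1/2}\right].
\]
The first term remains a lower bound when the nonconstant covariates are known to be standard Gaussian.
\end{theorem}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together give
\[
 \mathcal R(n,N,p)\asymp\min(1,\,1/n+p/n^2)\qquad\text{for all $p$, provided that }N\ge n^2\log n .
\]
With this many unlabelled units, an unknown law in $\cP$ permits the same rate as a known Gaussian law.

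The second term shows what happens with fewer. Suppose that $p\log n/n\to\infty$, so that the exponential factor is $n^{-o(1)}$ for $N\le n^2$. If $N=O(n)$, then $\mathcal R\ge n^{-o(1)}$, and no estimator has a polynomial rate. If $N\le n^{2-\kappa}$ with $0<\kappa\le1$, then $\mathcal R\ge n^{-1+\kappa-o(1)}$. For $p\asymp n$, the number of unlabelled units needed for the root-$n$ rate is therefore $n^{2+o(1)}$.

\begin{remark}
These results identify statistical limits. We do not know how to carry out \eqref{eq:mindist} or the integrals in \eqref{eq:GJ} in polynomial time, and the constants in our bounds are large, so we report no numerical study. The lower bounds are worst-case statements, and their proofs use misspecified models and an uninformative prediction.
\end{remark}

\section*{Supplementary material}

All proofs appear after the references.

\clearpage
\section*{Supplementary material}
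\setcounter{section}{0}\renewcommand{\thesection}{S\arabic{section}}
\setcounter{equation}{0}\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}

Section~\ref{sec:proofs} proves the results of the main text. It uses three technical lemmas, which are proved in Section~\ref{sec:lemmas}.

\section{Proofs of the main results}\label{sec:proofs}

Derivatives are measured in the operator norm of multilinear maps. Except in Section~\ref{sec:lowerproof}, we assume that $\max(\eps,\Delta)\le c_0$ with $c_0$ sufficiently small. Otherwise Theorem~\ref{thm:upper} is trivial.

\begin{lemma}\label{lem:G}
There are constants $0<\lambda\le1\le\Lambda$ such that the following hold for every $P\in\cP$. On $\cB$ we have $\lambda I\preceq J_P\preceq\Lambda I$, and $G_P$ and its first three derivatives are bounded by $C$. On $\{b':\|b'-G_P(\theta^*)\|<\lambda\}$ the inverse $G_P^{-1}$ exists, takes values within distance $1$ of $\theta^*$, and has three derivatives bounded by $C$.
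\end{lemma}

\begin{lemma}\label{lem:q}
For $\wh P\in\cP$ and $\theta\in\cB$,
\[
 \|G_q(\theta)-G_{\wh P}(\theta)\|+\|J_q(\theta)-J_{\wh P}(\theta)\|_{\op}\le C\eps^9 .
\]
Moreover, $\|q^{(j)}(X^\top\theta)\|_2\le(C\ell)^j$ under $\wh P$ for every $j\ge1$.
\end{lemma}

The kernel $T$ is affine in each argument separately, because every product in \eqref{eq:GJ} and \eqref{eq:update} multiplies functions of disjoint inputs. Hence $H(b')=T(b',\ldots,b')$ is a polynomial of degree at most $D$.

\begin{lemma}\label{lem:newton}
There is $\nu_0>0$, with $D+1/\nu_0\le\exp\{C\log^2(2\ell)\}$, such that the following hold whenever $\wh P\in\cP$, $\|\theta^\circ\|\le R+1$ and $b'=G_{\wh P}(\theta^\circ)$.

(i) $|H(b')-c^\top\theta^\circ|\le C\eps^9$.

(ii) If $z_1,\ldots,z_D$ are i.i.d.\ with mean $b'$ and $\|\Cov(z_1)\|_F\le\nu_0$, then $\Var T(z_1,\ldots,z_D)\le1$.
\end{lemma}

\subsection{Proof of Proposition~\ref{prop:frob}}

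\begin{proof}
Let $X,X'$ be independent draws from $\wh P$, and let $B$ be a matrix with rows $B_a$. For $r\ge2$, apply \eqref{eq:class} conditionally on $X'$, then Minkowski's inequality, then \eqref{eq:class} again:
\begin{equation}\label{eq:chaos}
 \|X^\top BX'\|_r\le Kr^{1/2}\bigl\|\,\|BX'\|\,\bigr\|_r
 \le Kr^{1/2}\Bigl(\sum_a\|B_aX'\|_r^2\Bigr)^{1/2}\le K^2r\|B\|_F .
\end{equation}

A symmetric function that is affine in each argument is determined by its values on the diagonal. For a polynomial $h$ of degree at most $k$, this gives
\[
 h[t+\zeta_1,\ldots,t+\zeta_k]=\sum_{j=0}^k\frac{h^{(j)}(t)}{j!\binom kj}\sum_{i_1<\cdots<i_j}\zeta_{i_1}\cdots\zeta_{i_j}.
\]
Take $t=x^\top\theta$ and $\zeta_i=x^\top(\wh\theta_i-\theta)$, and denote the left side by $\wh h(x)$. Products over different index sets are uncorrelated, and those with $j\ge1$ have mean zero. Thus $\E\wh h(x)=h(x^\top\theta)$, which proves unbiasedness, and
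\[
 \Cov\{\wh h(x),\wh h(x')\}=\sum_{j=1}^k\frac{h^{(j)}(x^\top\theta)\,h^{(j)}(x'^\top\theta)}{(j!)^2\binom kj}\,(x^\top\Sigma x')^j .
\]

Let $\|B\|_F=1$. Taking $h=q'$, the Frobenius inner product of $B$ with $\E\{(\wh J-\E\wh J)W(\wh J-\E\wh J)\}$ equals
\[
 \sum_{j=1}^k\frac1{(j!)^2\binom kj}\E\bigl\{q^{(j+1)}(X^\top\theta)\,q^{(j+1)}(X'^\top\theta)\,(X^\top BX')(X^\top WX')(X^\top\Sigma X')^j\bigr\}.
\]
By independence and Lemma~\ref{lem:q}, the product of the first two factors has $L^2$ norm at most $(C\ell)^{2j+2}$. Apply H\"older's inequality, using \eqref{eq:chaos} with $r=2(j+2)$ for the other $j+2$ factors. Since $(j+2)^{j+2}\le C^j(j!)^2$, the sum is at most
\[
 C\ell^2\|W\|_F\sum_{j\ge1}(C\ell^2\|\Sigma\|_F)^j\le C\ell^4\|\Sigma\|_F\|W\|_F .
\]
Maximizing over $B$ proves the second inequality. For the first, take $h=q$. The factor $X^\top WX'$ is then absent and $q^{(j)}$ replaces $q^{(j+1)}$, so the bound becomes $C\sum_{j\ge1}(C\ell^2\|\Sigma\|_F)^j$.
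\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
H\"older's inequality gives
\begin{equation}\label{eq:xi}
 \|v^\top\xi_1\|_4\le C\|v\|\quad(v\in\mathbb R^p).
\end{equation}
In particular, $\|\Gamma\|_{\op}\le C$ and $\|\Gamma\|_F\le Cp^{1/2}$. Lemma~\ref{lem:G} gives $\|u\|+\|M\|_{\op}\le C$, so $V_n\le C\eps^2$.

\smallskip\noindent\textit{Step 1: The unlabelled sample.}
For $(v,\theta)\in\mathcal V$, the variance of $v^\top XA'(X^\top\theta)$ is at most $C$. By Chebyshev's inequality, each block mean is within $C\Delta$ of $v^\top G(\theta)$ with probability at least $3/4$. By Hoeffding's inequality, the median fails to be so with probability at most $1/(N|\mathcal V|)$. The true law is a candidate in \eqref{eq:mindist}, and $(v,\theta)\mapsto v^\top G_P(\theta)$ is $C$-Lipschitz for every $P\in\cP$. Hence, with probability at least $1-1/N$,
\begin{equation}\label{eq:Gclose}
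 \sup_{\theta\in\cB}\|G_{\wh P}(\theta)-G(\theta)\|\le C\Delta<\lambda/2 .
\end{equation}

Put $\bar b=b+(\mathbb E_N-\E)(Xg)$. Then $Z_i=\bar b+\xi_i$ and $\E\|\bar b-b\|^2\le Cp/N$. Let $\mathcal E$ be the event that \eqref{eq:Gclose} holds and $\|\bar b-b\|\le\lambda/4$, so that $\mathbb P(\mathcal E^c)\le C\Delta^2$. In Steps 2 and 3 we condition on an unlabelled sample in $\mathcal E$. This fixes $T$, $H$ and $\bar b$, and does not affect the law of the $\xi_i$.

\smallskip\noindent\textit{Step 2: The polynomial $H$ and its first two derivatives.}
By Lemma~\ref{lem:G} and \eqref{eq:Gclose}, both $F$ and $\wh F=c^\top G_{\wh P}^{-1}$ are defined on the ball of radius $\lambda/4$ about $\bar b$, with three bounded derivatives. On this ball, $|\wh F-F|\le C\Delta$ because $J(\theta)\succeq\lambda I$ on $\cB$, and $|H-\wh F|\le C\eps^9$ by Lemma~\ref{lem:newton}(i).

Markov's polynomial inequality states that $\max_{[-1,1]}|h'|\le D^2\max_{[-1,1]}|h|$ for $h$ of degree at most $D$. It follows that the third derivative of $H$ along any diameter of the ball is at most $CD^6$. For $\phi\in C^3[-a,a]$ with $a\le1$, central differences give
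\[
 |\phi'(0)|+|\phi''(0)|\le C(a^{-2}\sup|\phi|+a\sup|\phi'''|).
\]
Apply this along every diameter, to $H-\wh F$ with $a=\eps^3$ and to $\wh F-F$ with $a=\Delta^{1/3}$. Write $\bar u=\nabla H(\bar b)$ and $\bar M=\nabla^2H(\bar b)$. Since $D^6\eps\le1$, we obtain
\begin{equation}\label{eq:derivs}
\begin{aligned}
 |H(\bar b)-\theta_c^*|&\le C(\eps^9+\Delta+\|\bar b-b\|),\\
 \|\bar u-u\|+\|\bar M-M\|_{\op}&\le C(\eps^2+\Delta^{1/3}+\|\bar b-b\|).
\end{aligned}
\end{equation}

\smallskip\noindent\textit{Step 3: Terms of order three and higher.}
Let $|I|=m\ge n/(2\ell)$. Then $m\ge D$, because $n\ge\eps^{-2}$. The statistic $\wh\theta_c(I)$ is symmetric, is affine in each $Z_i$, and has diagonal $H$. Therefore
\begin{equation}\label{eq:hoeffding}
 \wh\theta_c(I)=\sum_{j=0}^D\frac1{j!\binom mj}\sum_{\substack{i_1<\cdots<i_j\\ i_1,\ldots,i_j\in I}}\nabla^jH(\bar b)[\xi_{i_1},\ldots,\xi_{i_j}] .
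\end{equation}
The terms with $j\ge1$ are centred and uncorrelated. The $j$th has variance $a_j/\binom mj$, where
\[
 a_j=(j!)^{-2}\E\{\nabla^jH(\bar b)[\xi_1,\ldots,\xi_j]\}^2 .
\]

To bound the $a_j$, we shrink the noise. Choose $\gamma=\nu_0/(Cp^{1/2})$ so that $\|\gamma\Gamma\|_F\le\nu_0$, and put $z_i=\bar b+\gamma^{1/2}\xi_i$ for $i\le D$. Averaging $T(z_1,\ldots,z_D)$ over permutations cannot increase its variance. Lemma~\ref{lem:newton}(ii) and the identity \eqref{eq:hoeffding} for these $D$ inputs give
\[
 \sum_{j\ge1}\gamma^ja_j\Big/\binom Dj\le1 .
\]
Now $\binom Dj/\binom mj\le(D/m)^j$. Also $p^{1/2}/n\le\eps$, so $D/(m\gamma)\le C\ell D\eps/\nu_0\le\eps^{9/10}$. Hence
\begin{equation}\label{eq:tail}
 \sum_{j\ge3}\frac{a_j}{\binom mj}\le\sum_{j\ge3}\Bigl(\frac D{m\gamma}\Bigr)^j\frac{\gamma^ja_j}{\binom Dj}\le\eps^{27/10}.
\end{equation}

\smallskip\noindent\textit{Step 4: Conclusion.}
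For $m=n$, the terms $j=1,2$ of \eqref{eq:hoeffding} are the two sums in \eqref{eq:expansion}, with $(\bar u,\bar M)$ in place of $(u,M)$. Replacing one pair by the other changes them by a variable with conditional second moment at most $C\eps^2(\|\bar u-u\|^2+\|\bar M-M\|_{\op}^2)$. Combining \eqref{eq:derivs} and \eqref{eq:tail}, and averaging over the unlabelled sample,
\[
 \E(r_n^21_{\mathcal E})\le C(\eps^{27/10}+\Delta^2+\eps^2\Delta^{2/3}).
\]
Part (i) follows because $\eps^2\Delta^{2/3}\le\eps^3+\Delta^2$ and $\mathbb P(\mathcal E^c)\le C\Delta^2$. Since $|\theta_c^*|\le R$, the truncated estimator has risk at most $4R^2$, and also at most $2V_n+C\E\min(r_n^2,1)$. This proves (ii).
\end{proof}

\subsection{Proof of Corollary~\ref{cor:clt}}

\begin{proof}
The conditions imply that $\eps\to0$, $\Delta=o(\eps)$ and $V_n\asymp\eps^2$. Also $\ell\to\infty$ and $\ell=O(\log n)$. The final assertion of the corollary follows from $\tr\{(M\Gamma)^2\}\le Cp$.

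\smallskip\noindent\textit{Step 1: Normality.}
For a sample of size $m$, put $\eps_m^2=1/m+p/m^2$. The two leading sums in \eqref{eq:expansion} form the martingale
\[
 Q_m=\sum_{j=1}^m\xi_j^\top w_j,\qquad w_j=\frac um+\frac{Ms_j}{m(m-1)},\qquad s_j=\sum_{i<j}\xi_i .
\]
By \eqref{eq:xi} and independence, $\|v^\top s_j\|_4\le Cm^{1/2}\|v\|$. Applying this to the rows of $M$ gives $(\E\|Ms_j\|^4)^{1/2}\le Cmp$. Separating diagonal from off-diagonal terms gives $\Var(s_j^\top M\Gamma Ms_j)\le C(mp^2+m^2p)$. Finally, $\Var(u^\top\Gamma Ms_j)\le Cm$. Therefore
\begin{equation}\label{eq:w}
 \E\|w_j\|^4\le C\eps_m^4/m^2,\qquad \Var(w_j^\top\Gamma w_j)\le C\eps_m^4/m^3 .
\end{equation}

Take $m=n$. The sum of conditional variances, $\sum_jw_j^\top\Gamma w_j$, has mean $V_n$ and variance at most $C\eps^4/n$. The fourth moments of the increments also sum to at most $C\eps^4/n$. A martingale array whose conditional variances sum to $1+o_{\mathbb P}(1)$ and whose fourth moments sum to $o(1)$ is asymptotically standard normal \citep[Chapter~3]{hall}. Hence $V_n^{-1/2}Q_n\rightsquigarrow\mathcal N(0,1)$, while $r_n=o_{\mathbb P}(\eps)$ by Theorem~\ref{thm:upper}.

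\smallskip\noindent\textit{Step 2: Variance estimation.}
Condition on an unlabelled sample in $\mathcal E$, and define $Q_m$ and $w_j$ with $(\bar u,\bar M)$. The bounds \eqref{eq:w} still hold. Put $v_1=\bar u^\top\Gamma\bar u$ and $v_2=\tr\{(\bar M\Gamma)^2\}/2$. By \eqref{eq:derivs}, $v_1/n+v_2/n^2=V_n+o_{\mathbb P}(\eps^2)$.

For $\wh V_1$, take $m=n-\ell+1$. The part of \eqref{eq:hoeffding} that involves the added unit $i$ is $\xi_i^\top w_m+\rho_i$, where $\rho_i$ collects the orders $j\ge3$. A fraction $j/m$ of the index sets of size $j$ contain $i$, so \eqref{eq:tail} gives $\E\rho_i^2\le(D/m)\eps^{27/10}=o(\eps^2/n)$. Given the first $n-\ell$ units, the variables $\xi_i^\top w_m$ are i.i.d., with variance $w_m^\top\Gamma w_m$ and fourth moment at most $C\|w_m\|^4$. Chebyshev's inequality and \eqref{eq:w} yield
\[
 \wh V_1=n\,w_m^\top\Gamma w_m+o_{\mathbb P}(\eps^2)=v_1/n+2v_2/n^2+o_{\mathbb P}(\eps^2).
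\]

For $\wh V_2$, take $m=\lfloor n/\ell\rfloor$. Up to errors with second moment at most $\eps^{27/10}$, the variables $\wh\theta_c(I_a)-H(\bar b)$ are independent copies of $Q_m$. Burkholder's inequality and \eqref{eq:w} give $\|Q_m\|_4^2\le C\sum_j\|\xi_j^\top w_j\|_4^2\le C\ell^2\eps^2$. Hence
\[
 \wh V_2=\ell^{-2}\Bigl\{\frac{v_1}m+\frac{v_2}{m(m-1)}\Bigr\}+o_{\mathbb P}(\eps^2)=v_2/n^2+o_{\mathbb P}(\eps^2).
\]
Thus $\wh V/V_n\to1$ in probability, and the coverage statement follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:lowerproof}

\begin{proof}
We use Le Cam's method for mixtures \citep[Chapter~2]{tsy}. Suppose that the target is constant under each of two priors, that the two values differ by $t$, and that the two mixture laws of the data are within $1/2$ in total variation. Then $\mathcal R\ge t^2/16$. A $\chi^2$ divergence of at most $1$ implies the total variation condition.

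Take $f=g=0$ and $X=(1,W^\top)^\top$ with $W\in\mathbb R^{p-1}$. In every construction, $W$ has a density between $3/4$ and $5/4$ with respect to the standard Gaussian law, and $\|\theta^*\|$ is bounded by an absolute constant. Assumption~\ref{ass:reg} therefore holds. Below, $\kappa>0$ is a small absolute constant and $e_1$ is the first coordinate vector of $\mathbb R^{p-1}$.

For $U\sim\mathcal N(0,1)$, put $s(\vartheta)=\E\{U\tanh(\vartheta U/2)\}/2$. On $[0,\infty)$ this function is smooth, increasing and strictly concave, with $s(0)=0$ and limit $\E|U|/2$. Suppose that $W$ is standard Gaussian, $\E Y=1/2$, and $\beta=\E(WY)$ satisfies $0<\|\beta\|<\E|U|/2$. Since $A'(t)=\{1+\tanh(t/2)\}/2$, the score equation is solved by
\begin{equation}\label{eq:gauss}
 \text{intercept }0\quad\text{and slope vector }\ \frac{s^{-1}(\|\beta\|)}{\|\beta\|}\,\beta .
\end{equation}

\smallskip\noindent\textit{Step 1: The term $1/n$.}
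Let $W$ be standard Gaussian and $\E(Y\mid W)=1/2+a\sgn(W_1)$, with $a=1/8$ or $a=1/8+\kappa n^{-1/2}$. The $\chi^2$ divergence between the two samples is at most $e^{C\kappa^2}-1\le1$. By \eqref{eq:gauss}, the targets differ by at least $n^{-1/2}/C$.

This proves the theorem when $p$ is bounded, so we now assume that $p$ exceeds a large constant. Let $w$ be uniform on the unit sphere of $e_1^\perp\subset\mathbb R^{p-1}$. For any fixed unit vector $w'$ and any real $t$,
\begin{equation}\label{eq:sphere}
 \E e^{tw^\top w'}\le e^{t^2/\{2(p-2)\}},\qquad \mathbb P(w^\top w'>1/2)\le e^{-(p-2)/8}.
\end{equation}

\smallskip\noindent\textit{Step 2: The term $p/n^2$.}
Keep $W$ standard Gaussian, and compare the model with $a=1/8$ with the mixture over $w$ of
\[
 \E(Y\mid W)=\tfrac12+\tfrac18\sgn(W_1)+\tau\sgn(w^\top W),\qquad \tau^2=\kappa\min(1,p^{1/2}/n).
\]
Here $\beta=\E|U|\,(e_1/8+\tau w)$. Its first coordinate is unchanged, while its norm increases by at least $\tau^2/C$. By strict concavity, $s^{-1}(t)/t$ has positive derivative. Thus \eqref{eq:gauss} shows that the target moves by at least $\tau^2/C$, by an amount that does not depend on $w$.

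Let $w'$ be an independent copy of $w$. One plus the $\chi^2$ divergence equals
\[
 \E\Bigl\{1+\frac{64}{15}\,\tau^2\,\frac2\pi\arcsin(w^\top w')\Bigr\}^n
 \le\E\cosh(Cn\tau^2w^\top w')\le e^{Cn^2\tau^4/p}\le2 ,
\]
by the symmetry of $w^\top w'$ and \eqref{eq:sphere}. Hence $C\mathcal R\ge\min(1,p/n^2)$.

\smallskip\noindent\textit{Step 3: Two covariate laws with different targets.}
Put $\bar n=n+N$. If $p<64\log\bar n$, the second term in the theorem is at most $C/\bar n$, and Step 1 covers it. Assume then that $p\ge64\log\bar n$. We perturb the Gaussian law along a hidden direction, a device used for computational lower bounds by \citet{dks}. Set
\[
 r^2=\kappa\min(1,p/n),\qquad \delta^2=\kappa\min(1,p/\bar n),\qquad \omega^2=C_3r^{-2}\log\bar n,
\]
where $C_3\ge4$ is large. Define
\[
 v=(1-r^2)^{1/2}e_1+rw,\qquad h(t)=\cos(\omega t)-e^{-\omega^2/2},\qquad \pi_1(t)=1-\pi_0(t)=\tfrac12+\tfrac14\tanh t .
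\]
For $\iota\in\{0,1\}$, give $(W,Y)$ the density
\[
 \pi_y(v^\top x)+\iota\delta h(v^\top x)/2
\]
at $(x,y)$, with respect to the product of the standard Gaussian and counting measures. This is a probability density, because $\E h(U)=0$, $|h|\le2$ and $\delta\le1/8$. The marginal density of $W$ is $1+\iota\delta h(v^\top x)$.

By symmetry, the intercept of $\theta^*$ is zero and its slope vector is $\vartheta_\iota v$, where $\vartheta_\iota$ solves
\[
 \tfrac12\E[U\tanh(\vartheta U/2)\{1+\iota\delta h(U)\}]=\tfrac14\E(U\tanh U).
\]
The left side is increasing and $\frac12$-Lipschitz in $\vartheta$, vanishes at $0$, and exceeds the right side at $2$. Hence $\vartheta_\iota\in(0,2)$, the value $\vartheta_0$ is an absolute constant, and
\[
 |\vartheta_1-\vartheta_0|\ge\delta\,|\E\{U\tanh(\vartheta_0U/2)h(U)\}| .
\]
Let $\varphi$ be the standard normal density. In $\int t\tanh(\vartheta_0t/2)\varphi(t)e^{\mathrm i\omega t}\,dt$, move the contour to $\operatorname{Im}t=2\pi/\vartheta_0$, where the hyperbolic tangent is bounded. The only pole crossed is $\mathrm i\pi/\vartheta_0$, so the integral equals
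\[
 -4\pi^2\vartheta_0^{-2}\varphi(\mathrm i\pi/\vartheta_0)\,e^{-\pi\omega/\vartheta_0}+O(e^{-2\pi\omega/\vartheta_0}).
\]
The constant term of $h$ contributes $O(e^{-\omega^2/2})$. For large $C_3$, the two targets $\vartheta_\iota(1-r^2)^{1/2}$ therefore differ by at least $\delta e^{-C\omega}/C$. The square of this quantity has the form of the second term in the theorem.

\smallskip\noindent\textit{Step 4: The two mixtures are close.}
For $0\le i\le\bar n$, let $\mathbb Q_i$ be the law of the data when $w$ is uniform, the first $i$ units are drawn with $\iota=1$, and the rest with $\iota=0$. Fix $i\ge1$, and let $O$ denote all units other than the $i$th. The pair $(w,O)$ has the same law in the experiments defining $\mathbb Q_{i-1}$ and $\mathbb Q_i$.

Let $w'$ be a draw from the posterior of $w$ given $O$, conditionally independent of $w$, and let $v'$ be the corresponding direction. Let $W_0$ be an independent standard Gaussian vector. Whether or not unit $i$ is labelled,
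\[
 \mathrm{TV}(\mathbb Q_{i-1},\mathbb Q_i)=\frac\delta2\E\bigl|\E\{h(v^\top W_0)\mid O,W_0\}\bigr|
 \le\frac\delta2\bigl[\E\{h(v^\top W_0)h(v'^\top W_0)\}\bigr]^{1/2}.
\]
Put $\rho=v^\top v'=1-r^2(1-w^\top w')$, which lies in $[0,1]$. Given $w$ and $w'$, the last expectation is $e^{-\omega^2}\{\cosh(\omega^2\rho)-1\}\le e^{-\omega^2(1-\rho)}$. Thus
\begin{equation}\label{eq:tv}
 \mathrm{TV}(\mathbb Q_{i-1},\mathbb Q_i)\le\frac\delta2\bigl\{e^{-\omega^2r^2/2}+\mathbb P(w^\top w'>1/2)\bigr\}^{1/2}.
\end{equation}

It remains to show that the data cannot locate $w$. Consider a reference experiment in which all of $O$ is drawn with $v=e_1$ and $\iota=0$, independently of $w$, and $w'$ is generated from $O$ by the same kernel as before. In that experiment, $w^\top w'>1/2$ has probability at most $e^{-(p-2)/8}$ by \eqref{eq:sphere}.

The functions $\pi_y$ are Lipschitz and at least $1/4$, and $\|v-e_1\|^2\le2r^2$. For each $w$, the $\chi^2$ divergence of a unit from its reference law is therefore at most $C(r^2+\delta^2)$ if it is labelled, and at most $4\delta^2$ if it is not. So the likelihood ratio has second moment at most $\exp\{C(nr^2+\bar n\delta^2)\}\le e^{C\kappa p}$. For small $\kappa$, the Cauchy--Schwarz inequality gives
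\[
 \mathbb P(w^\top w'>1/2)\le e^{C\kappa p-(p-2)/16}\le e^{-p/32}\le\bar n^{-2}.
\]
Also $e^{-\omega^2r^2/2}\le\bar n^{-2}$. Summing \eqref{eq:tv} over $i$ yields $\mathrm{TV}(\mathbb Q_0,\mathbb Q_{\bar n})\le\delta<1/2$, which completes the proof.
\end{proof}

\section{Proofs of the technical lemmas}\label{sec:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:G}]
Assumption~\ref{ass:reg}(iii) gives $|A^{(j)}(t)|\le Ce^{|t|}$ for $1\le j\le4$. By \eqref{eq:class}, $\|e^{|X^\top\theta|}\|_4\le C$ on $\cB$. The upper bounds follow from H\"older's inequality. For a unit vector $v$ and $t_0>0$,
\[
 v^\top J_P(\theta)v\ge\min_{|t|\le t_0}A''(t)\,\bigl\{K^{-2}-4K^2\,\mathbb P(|X^\top\theta|>t_0)^{1/2}\bigr\}.
\]
A large constant $t_0$ makes the right side at least some $\lambda\in(0,1]$, uniformly on $\cB$.

The map $G_P-b'$ is the gradient of a strictly convex function. If $\|b'-G_P(\theta^*)\|<\lambda$, then $(\theta-\theta^*)^\top\{G_P(\theta)-b'\}>0$ on the sphere $\|\theta-\theta^*\|=1$. The function therefore has a unique minimizer, which lies inside this sphere. Differentiating $G_P\{G_P^{-1}(b')\}=b'$ three times and using $\|J_P^{-1}\|_{\op}\le1/\lambda$ gives the remaining bounds.
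\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:q}]
Let $U=X^\top\theta$, $|z|\le9\ell$ and $i\ge1$. From \eqref{eq:class} and $i!\ge(i/e)^i$,
\[
 \|(zU)^i/i!\|_4\le(C\ell\,i^{-1/2})^i .
\]
If $C_1$ is large, this is at most $e^{-i}$ for $i\ge k/2$, and at most $e^k$ for every $i$. Also $\|e^{zU}\|_4\le C$ on the support of $\mu$, and $\mu(|z|>9\ell)\le Ce^{-9\ell}$. Therefore
\[
 \|q'(U)-A''(U)\|_4\le Ce^{-9\ell}+Ce^{-k}\le C\eps^9 .
\]
The same bound holds with $tU$ in place of $U$ for $0\le t\le1$. Since $q(U)-A'(U)=U\int_0^1(q'-A'')(tU)\,dt$, we get $\|q(U)-A'(U)\|_2\le C\eps^9$. The first assertion now follows from the Cauchy--Schwarz inequality.

For $1\le j\le k$,
\[
 q^{(j)}(U)=\operatorname{Re}\int_{|z|\le9\ell}z^{j-1}\sum_{i=0}^{k-j}\frac{(zU)^i}{i!}\,\mu(dz).
\]
If $j\le k/2$, the inner sum differs from $e^{zU}$ by terms with $i>k/2$, so its $L^2$ norm is at most $C$. If $j>k/2$, its norm is at most $ke^k\le e^{4j}$. In both cases $\|q^{(j)}(U)\|_2\le(C\ell)^j$. Derivatives of order above $k$ vanish.
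\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:newton}]
Take $\eta=1/(2\Lambda)$. By Lemmas~\ref{lem:G} and~\ref{lem:q},
\[
 0\preceq I-\eta J_q(\theta)\preceq(1-\eta\lambda/2)I\qquad(\theta\in\cB).
\]
Choose an integer $C_2$ with $(1-\eta\lambda/2)^{C_2}\le e^{-9}$.

\smallskip\noindent\textit{Step 1: Convergence with noiseless inputs.}
Let $\theta_s$ be the output of stage $s$ when every input equals $b'$, and put $e_s=\|\theta_s-\theta^\circ\|$. Suppose that $\theta_s\in\cB$. After $l$ updates in stage $s+1$, the increment is
\[
 d_l=[I-\{I-\eta J_q(\theta_s)\}^l]\,J_q(\theta_s)^{-1}\{b'-G_q(\theta_s)\},\qquad \|d_l\|\le C .
\]

In a gradient stage, $\theta_{s+1}=\theta_s+\eta\{G_{\wh P}(\theta^\circ)-G_{\wh P}(\theta_s)\}+O(\eps^9)$, so $e_{s+1}\le(1-\eta\lambda)e_s+C\eps^9$. By induction, $e_s\le(1-\eta\lambda)^s(R+1)+C\eps^9\le R+2$, and the iterates stay in $\cB$.

In a Newton stage, the final increment is $J_{\wh P}(\theta_s)^{-1}\{G_{\wh P}(\theta^\circ)-G_{\wh P}(\theta_s)\}+O(\eps^9)$. Taylor's theorem gives $e_{s+1}\le C_4(e_s^2+\eps^9)$ with $C_4\ge1$. The numbers $x_s=2C_4e_s$ then satisfy
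\[
 x_{s+1}\le\max(x_s^2,\,4C_4^2\eps^9).
\]
Choose the constant $S_0$ so that $x_{S_0}\le1/2$. All later iterates then stay in $\cB$, and $x_S\le\max(2^{-16\ell},4C_4^2\eps^9)\le C\eps^9$. Since $H(b')=c^\top\theta_S$, this proves (i).

\smallskip\noindent\textit{Step 2: Covariances with random inputs.}
Every iterate is affine in each of its independent inputs, so its mean is the noiseless iterate of Step 1. Put $\nu_s=(C_5\ell^5)^{s-S}$ for a large constant $C_5$. This defines $\nu_0$. We show by induction that $\|\Cov(\wh\theta^{(s)})\|_F\le\nu_s$, which is clear for $s=0$.

Suppose that it holds for some $s<S$. Then $\nu_s\le1/(C_5\ell^5)$, so Proposition~\ref{prop:frob} applies. Write $\bar J=J_q(\theta_s)$. Let $d$ and $\Xi$ be the mean and covariance of $\wh d$ before an update. The centred value after the update is
\[
 (I-\eta\bar J)(\wh d-d)-\eta(\wh J-\bar J)\wh d+\eta(z-b')-\eta(\wh G-\E\wh G).
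\]
Because $\wh d$, $\wh J$, $z$ and $\wh G$ are independent, these four terms are uncorrelated. The new covariance is thus
\[
 (I-\eta\bar J)\Xi(I-\eta\bar J)+\eta^2\E\{(\wh J-\bar J)(\Xi+dd^\top)(\wh J-\bar J)\}+\eta^2\Cov(z)+\eta^2\Cov(\wh G).
\]
As long as $\|\Xi\|_F\le1$, Proposition~\ref{prop:frob} bounds its Frobenius norm by $\|\Xi\|_F+C\ell^4\nu_s$, where $C$ does not depend on $C_5$. There are at most $C_2\ell$ updates. For large $C_5$, the norm therefore stays below $CC_2\ell^5\nu_s\le1$ throughout the stage. Adding the independent copy of $\wh\theta^{(s)}$ gives $\|\Cov(\wh\theta^{(s+1)})\|_F\le\nu_{s+1}$. In particular,
\[
 \Var T=c^\top\Cov(\wh\theta^{(S)})c\le\nu_S=1,
\]
which proves (ii).

\smallskip\noindent\textit{Step 3: The number of inputs.}
If stage $s$ reads $D_s$ inputs, then $D_0=0$ and $D_{s+1}=(2kL_s+1)D_s+L_s$. Hence $D\le(C\ell^3)^S$. Since $S\le C\log(2\ell)$, both $D$ and $1/\nu_0=(C_5\ell^5)^S$ are at most $\exp\{C\log^2(2\ell)\}$.
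\end{proof}

\end{document}
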